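# Approximately Identifying Dynamic Sequential Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the value of a given dynamic plan can be computed from observational and experimental distributions when it is not identifiable. Error is measured in the worst case over positive discrete models whose variables, actions included, may have finer values than the plan uses. In every acyclic causal diagram, we show that keeping only the identifiable factors of the covariates and outcomes loses nothing in this minimax sense. If these variables share an unobserved parent and experiments manipulate only actions, the least possible error equals a best uniform approximation error, and a linear combination of identifiable causal effects attains it. In an arbitrary diagram we determine the error within a factor $3^m$, where $m$ counts the outcomes and the covariates that the plan reads.

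## 1 Introduction

This paper is about sequential plans whose effects cannot be identified, and about how accurately those effects can be computed nonetheless. Causal assumptions take the usual form of an acyclic diagram with unobserved variables. The data may be observational, experimental, or both.

Consider a patient who follows a fixed course of treatment while a marker is measured at $n\ge 10$ visits. Consecutive measurements share unobserved causes. In the data, each treatment is confounded with the current marker and acts on the marker nine visits later. We wish to evaluate the plan that adds a rescue therapy if the marker was ever high. In the diagram for this problem (Section 5.1), all unconditional plans are identifiable and this dynamic plan is not. Yet its probability of success can be computed to within $\pm 2^{-10}$ for every $n$, and no method does better in the worst case. For a different rule with the same inputs, no method beats $\pm 1/2$.

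Identification theory does not distinguish these two rules. Following [Robins, 1986, Pearl and Robins, 1995, Dawid and Didelez, 2005], Tian (2008) reduced the identification of dynamic plans to that of causal effects. He conjectured that his condition is necessary, and showed that it can fail for a dynamic plan while holding for all unconditional plans. The condition is now known to be necessary if every plan with the given inputs is to be identified [Shpitser and Sherman, 2018, Correa and Bareinboim, 2020]. This does not say how much is lost, for a particular plan, when the condition fails.

We give a quantitative form of Tian's reduction. The *width* of a plan is the largest difference between its values in two positive discrete models that agree on the data. The models may have covariate values finer than the plan reads and action levels that the plan does not use. We prove the following.

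- In any diagram, models that agree on the identifiable factors of the non-action variables can be made to agree on all the data, by refining the domains and changing the effects of plans arbitrarily little (Theorem 1). These factors are therefore minimax sufficient for estimating plans and for choosing among them (Theorem 2).
- Suppose that the non-action variables share an unobserved parent, such as a hidden state of health, and that experiments manipulate only actions. Then the width is exactly twice the uniform distance from the plan to the span of the identifiable causal effects (Theorem 3).
- In any diagram, the width lies between $\kappa$ and $3^m\kappa$. Here $\kappa$ is an explicit measure of interaction in the plan, and $m$ counts the outcomes and the covariates it reads (Theorem 4).

Section 2 reviews earlier work and fixes notation, and Section 3 defines the width. The theorems are proved in Section 4. Section 5 computes the width in two families of problems and examines our restrictions. Section 6 concludes.

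## 2 Previous Work and Notation

Let $G$ be a DAG over observed variables $V$ and unobserved root variables $U$. We identify observed variables with their indices. A *model* gives every variable a finite domain, the members of $U$ independent distributions, and each $i\in V$ a mechanism $P(v_i\mid pa_i)$. It is *positive* if $P(v)>0$ for all $v$. The *actions* form a set $X\subset V$. The remaining variables, $W=Y\cup Z$, are the outcomes and the covariates.

Two observed variables with a common unobserved parent are joined by a *bidirected edge*. A nonempty set $A\subseteq V$ is *connected* if the bidirected edges within it connect it. The *c-components* of a set are its maximal connected subsets. A subset of $C$ is *ancestral* in $C$ if it contains all its parents that lie in $C$. Write

$$Q[A](v)=P_{v\setminus a}(a)=\sum_u P(u)\prod_{i\in A}P(v_i\mid pa_i).$$

We use two rules from [Tian and Pearl, 2003]. If $A$ is ancestral in $C$, then $Q[A]=\sum_{c\setminus a}Q[C]$. Also, $Q[C]$ is the product of $Q[S]$ over the c-components $S$ of $C$, and if $Q[C]>0$ each of these factors is a function of $Q[C]$.

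A *study* is a set $N\subseteq V$ of variables left unmanipulated, and it supplies $Q[N]$. The observational study is $N=V$. We fix a nonempty list of studies, and call their distributions the *data*. In a positive model, $Q[N]\ge Q[V]>0$.

A set is *reachable* from $N$ if it is obtained from $N$ by repeatedly passing to an ancestral subset or a c-component. A set is *computable* if each of its c-components is reachable from some study. By the two rules, the data of a positive model determine $Q[A]$ for every computable $A$.

**Lemma 1** *Let $N$ be a study and let $S\subseteq N$ be connected.*

*(a) An ancestral subset of a computable set is computable.*

*(b) If $S$ is not reachable from $N$, there is a connected $T$ with $S\subsetneq T\subseteq N$ such that every node of $T\setminus S$ has a child in $T$.*

*(c) If a node of $N\setminus S$ has both a child in $S$ and a bidirected edge to $S$, then $S$ is not reachable from $N$.*

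*Proof:* (a) Let $A$ be ancestral in $C$. Each c-component of $A$ is a c-component of $A\cap C'$ for some c-component $C'$ of $C$, and $A\cap C'$ is ancestral in $C'$.

(b) Starting from $N$, alternately keep only the ancestors of $S$ in the current induced subgraph and only the c-component containing $S$. This stabilizes at a reachable set $T\supseteq S$. Hence $T\ne S$, and $T$ has the stated properties.

(c) Every step that keeps $S$ also keeps that node. □

For $B\subseteq W$, let $An(B)$ consist of $B$ and its ancestors in the subgraph induced by $W$. Define

$$\mathcal I=\{B\subseteq W: An(B)\text{ is computable}\}.$$

For $B\in\mathcal I$, the causal effect $P_x(b)$ is a margin of $Q[An(B)]$ and so is identifiable. The converse is the known completeness theorem [Shpitser and Pearl, 2006, Huang and Valtorta, 2006, Lee et al., 2019, Kivva et al., 2022], which our proofs do not use. By Lemma 1(a), $\mathcal I$ is closed under subsets. We call a minimal subset of $W$ outside $\mathcal I$ a *conflict*.

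Bounds on non-identifiable effects at a *given* distribution are studied in [Manski, 1990, Balke and Pearl, 1997, Zhang et al., 2022, Duarte et al., 2024], and for dynamic plans in [Han, 2019, Alvarez and Ferrando, 2026]. We study the accuracy that the diagram guarantees before the data are seen, which is also the sense in which identifiability is defined.

Several of our tools are borrowed. Response types are used as in [Balke and Pearl, 1997]. Parity along a tree of unobserved variables is the device of [Shpitser and Pearl, 2006]. The optimality of affine estimates over convex classes is familiar from optimal recovery [Donoho, 1994]. The duality between matching margins and polynomial approximation appears in [Linial and Nisan, 1990, Bogdanov et al., 2016]. That duality does not apply directly here, since the models of a diagram do not form a convex class and the data contain more than the identifiable margins. Theorem 1 is the step that connects the two settings.

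## 3 Problem Formulation

A diagram does not specify the domains of its variables, whereas a plan must mention particular values. We reconcile the two as follows.

**Assumption 1** *Each observed variable has a fixed finite set of at least two categories. In a model, its value is a pair consisting of a category and a detail, where the details form an arbitrary finite set containing $0$. The plan and the utility read only categories, and the plan sets the detail of every action to $0$.*

For a covariate, the category might be "high" and the detail its exact reading. For an action, the nonzero details are doses or variants that occur in the data but are not prescribed. Our upper bounds hold for every choice of details, including none. The general lower bounds choose the details, a point we return to in Section 5.3. From now on $x,w,y,z,b$ denote vectors of categories.

A plan $\sigma$ draws each action $j$ from a known distribution $\pi_j$ that depends on some observed variables. These become the parents of $j$, and the resulting graph must be acyclic. Given a utility $\upsilon(y)\in[0,1]$, the value of the plan in a model $M$ is [Tian, 2008, Eq. (8)]

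$$\Lambda(M)=\sum_{x,w}\varphi(x,w)P_x(w),\qquad \varphi(x,w)=\upsilon(y)\prod_{j\in X}\pi_j(x_j\mid \text{inputs of } j). \tag{1}$$

Thus every plan is a linear function of the table $q(M)=(P_x(w))_{x,w}$. The distance between two tables is the maximum over $x$ of their total variation distance.

**Definition 1** [*Width*] *The width $\mathrm{wd}(\sigma)$ is the supremum of $|\Lambda(M)-\Lambda(M')|$ over positive models $M,M'$ with the same observed domains and the same data.*

The value is identifiable exactly when the width is zero. In general, $\mathrm{wd}(\sigma)/2$ is the least worst-case error of any estimate that knows the data exactly, since the best estimate is the midpoint of the compatible values.

For $i\in W$, let $X(i)$ be the set of actions with a directed path to $i$ that passes through no other action. A *type* $r=(r_i)_{i\in W}$ gives the category of each $i$ as a function $r_i$ of the categories of $X(i)$. Write each mechanism of a model as a function of its parents and private noise. Fixing $U$ and the noise then fixes a type, so the model induces a random type with $P_x(w)=\Pr(r(x)=w)$. Hence

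$$\Lambda(M)=E f(r),\qquad f(r)=\sum_x\varphi(x,r(x)). \tag{2}$$

The function $f$ is known: $f(r)$ is the value of the plan for a patient of type $r$.

Let $\mathcal L$ be the linear span of the indicator functions $r\mapsto[r_B(x)=b]$, over all $B\in\mathcal I$ and all $x$ and $b$. It contains the constants. For $g\in\mathcal L$, the mean $Eg(r)$ is a fixed linear combination of identifiable causal effects $P_x(b)$.

**Proposition 1** *In every diagram, $\mathrm{wd}(\sigma)\le 2\min_{g\in\mathcal L}\|f-g\|_\infty$.*

*Proof:* Two positive models with the same data have the same $Eg(r)$. In each of them, $\Lambda$ is within $\|f-g\|_\infty$ of this number. □

## 4 The Width of Sequential Plans

### 4.1 Reduction to the identifiable factors

Call two models *factor-equivalent* if they have the same observed domains and the same $Q[A]$ for every computable $A\subseteq W$. They need not be positive, and their action mechanisms play no role. Positive models with the same data are factor-equivalent. Factor-equivalent models may have very different data, but the difference can be concealed.

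**Theorem 1** *Under Assumption 1, in any diagram and for any list of studies, let $M_1,\dots,M_p$ be factor-equivalent and let $\delta>0$. After finitely many bits are added to the details, there are positive models $M'_1,\dots,M'_p$ that all have the same data and such that $q(M'_a)$ is within $\delta$ of $q(M_a)$ for every $a$.*

*Proof:* Each variable will be either *live*, in which case it follows $M_a$, or not, in which case it outputs noise. The added bits will force the live set in every study to be computable.

*Construction.* A *check* is a pair $(N,S)$ in which $N$ is a study and $S\subseteq N\cap W$ is connected and not reachable from $N$. For each check, take $T$ from Lemma 1(b) and fix

- a spanning tree of bidirected edges on $T$;
- a child $ch(j)\in T$ of each $j\in T\setminus S$;
- a node $k\in T\setminus S$ with a bidirected edge to $S$, which exists because $T$ is connected;
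- a node $s\in S$.

We add independent coins, each equal to $1$ with probability $\eta\in(0,1)$. Every tree edge $e$ of every check has a coin $\gamma_e$, appended to an unobserved parent of its two ends. Every check has a coin $\rho$, private to its node $s$. Every $i\in W$ has a private coin $\nu_i$.

For each check, every $i\in T$ receives a new bit of detail,

$$c_i=\sum_{e\ni i}\gamma_e+\sum_{j:\,ch(j)=i}c_j+[i=s]\,\rho+[i=k]\,(1-\ell_k)\pmod 2. \tag{3}$$

Here $\ell_i$ indicates that $i$ is live. Actions are never live. A node $i\in W$ is live if and only if all its private coins are $0$ and its bit $c_i$ is $0$ in every check whose set $S$ contains $i$.

This definition is not circular, because $k\notin S$. Node $i$ first computes its bits for the checks with $i\in S$, then $\ell_i$, and then its remaining bits. It uses only its parents and its private coins.

If $i$ is live, it generates its original coordinate by the mechanism of $M_a$, applied to the original coordinates of its parents. Otherwise it draws that coordinate uniformly from its original domain $\Omega_i$. This defines $M'_a$.

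Now sum (3) over $T$. Each $\gamma_e$ occurs twice, and each $c_j$ with $j\in T\setminus S$ occurs once on each side. Therefore

$$\sum_{i\in S}c_i=\rho+1-\ell_k\pmod 2. \tag{4}$$

In particular, *if all of $S$ is live, then $k$ is live.*

*The data agree.* Fix a study $N$, values of the coins, original coordinates $v$, and bits $c$. These determine the set $L\subseteq W$ of live nodes in $N$, in a way that does not depend on $a$. Given the coins, the contribution to $Q[N](v,c)$ in $M'_a$ is zero unless all equations (3) at nodes of $N$ hold. If they hold, it is

$$Q_a[L](v)\prod_{i\in N\setminus L}|\Omega_i|^{-1}, \tag{5}$$

where $Q_a$ is computed in $M_a$.

In that case, suppose that a c-component $S$ of $L$ is not reachable from $N$. Then $(N,S)$ is a check, and (4) holds for it because $T\subseteq N$. So $k\in L$. But $k\notin S$ has a bidirected edge to $S$, contradicting the maximality of $S$. Hence $L$ is computable, and (5) does not depend on $a$.

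*Positivity.* Fix any $(v,c)$ and set every $\nu_i=1$. No node is then live, so the original coordinates are uniform. In each check, choose $\rho$ to satisfy (4). Equations (3) now prescribe the sums $\sum_{e\ni i}\gamma_e$ for $i\in T$, and the prescribed values have even total. On a tree such a system has a solution, found by removing leaves one at a time. Thus $(v,c)$ has positive probability.

*Closeness.* Intervene with $do(x)$, which sets all bits of the actions to $0$, and suppose that all coins are $0$. By induction along a topological order, every node of $W$ is live and has all bits $0$. On this event $W$ behaves as in $M_a$. For small $\eta$ the event has probability at least $1-\delta$. □

Theorem 1 applies to any decision about plans. A *decision problem* consists of a compact metric space of decisions $d$ and a jointly continuous loss $\mathrm{loss}(d,q)$ on decisions and tables. Examples are the error of an estimate of $\Lambda$, and the regret of a randomized choice from a finite list of plans. The *risk* of a class of models is $\min_d\sup_M\mathrm{loss}(d,q(M))$. A *data class* consists of all positive models with given observed domains and data. A *factor class* is a class of factor-equivalence.

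**Theorem 2** *Under Assumption 1, in any diagram and for any list of studies and any decision problem, the supremum of the risk over data classes equals its supremum over factor classes. Moreover,*

$$\mathrm{wd}(\sigma)=\sup\{|\Lambda(M)-\Lambda(M')|: M,M'\text{ factor-equivalent}\}. \tag{6}$$

*Proof:* Every data class lies in a factor class, which gives one inequality in each claim. Conversely, the tables of a factor class form a bounded set in a finite-dimensional space, so finitely many of them form a $\delta$-net. Theorem 1 gives a data class whose tables come within $2\delta$ of every table of the factor class. The loss and $\Lambda$ are uniformly continuous, so both claims follow as $\delta\to0$. □

### 4.2 An exact formula

To apply (6), we must realize types by models. We do so with a *relay*: the detail of each $i\in W$ records one category for every $j\in X(i)$. This entry is copied from $j$ if $j$ is a parent of $i$, and otherwise from a fixed parent $i'\in W$ with $j\in X(i')$. Under $do(x)$ the record equals $x_{X(i)}$, so $i$ can evaluate any function $r_i$. In these models the actions have no details and have arbitrary mechanisms.

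**Theorem 3** *Under Assumption 1, suppose that some unobserved variable is a parent of every member of $W$, and that the studies manipulate only actions. Then*

$$\mathrm{wd}(\sigma)=2\min_{g\in\mathcal L}\|f-g\|_\infty. \tag{7}$$

*For a minimizer $g$, the estimate $Eg(r)$ has the least worst-case error among all functions of the data.*

*Proof:* Let $\epsilon$ be the minimum. By Proposition 1 we may assume $\epsilon>0$ and need only prove $\mathrm{wd}(\sigma)\ge2\epsilon$. By the duality of the maximum and $\ell_1$ norms, there is a signed measure $\lambda$ on types with $\|\lambda\|_1=1$ that annihilates $\mathcal L$ and has $\sum_r\lambda(r)f(r)=\epsilon$. It annihilates the constants, so $\lambda=(\mu-\mu')/2$ for probability distributions $\mu,\mu'$. These give the same mean to every $g\in\mathcal L$, and their means of $f$ differ by $2\epsilon$.

Build a model in which the common parent draws $r$ from $\mu$, and each $i\in W$ applies $r_i$ to its relay record. Build a second model from $\mu'$. Their values differ by $2\epsilon$.

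Let $A\subseteq W$ be nonempty and computable. It is connected, and so is reachable from a study $N\supseteq W$. By Lemma 1(c), it has no parent in $W\setminus A$. Thus $A=An(A)\in\mathcal I$, and $Q[A]$ is the distribution of $A$ under $do(x)$. There the details are determined by $x$, and the categories $r_A(x)$ have the same distribution under $\mu$ and $\mu'$. So the two models are factor-equivalent, and (6) gives (7).

Finally, the error of $Eg(r)$ is at most $\epsilon=\mathrm{wd}(\sigma)/2$. □

The right side of (7) is a finite linear program. The theorem allows any confounding that involves the actions.

### 4.3 Arbitrary diagrams

Given types $r^0,r^1$ and a set $J\subseteq W$, let $r^J$ agree with $r^1$ on $J$ and with $r^0$ elsewhere. Define

$$\Delta_Bf(r^0,r^1)=\sum_{J\subseteq B}(-1)^{|B\setminus J|}f(r^J),\qquad \kappa=\max_{B\text{ a conflict}}\ \max_{r^0,r^1}\ 2^{1-|B|}\,|\Delta_Bf(r^0,r^1)|,$$

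with $\kappa=0$ if there is no conflict. Thus $\kappa$ is the strongest interaction that the plan creates among the members of a conflict. Let $R\subseteq W$ consist of the outcomes and the covariates that the plan reads, and let $m=|R|$.

**Theorem 4** *Under Assumption 1, in any diagram and for any list of studies,*

$$\kappa\le \mathrm{wd}(\sigma)\le 3^m\kappa .$$

*Proof: Upper bound.* Fix $r^0$. Since $f$ depends only on $r_R$, Möbius inversion gives $f(r)=\sum_{B\subseteq R}\Delta_Bf(r^0,r)$. By (2), each term with $B\in\mathcal I$ is a sum over $x$ of functions of $r_B(x)$, and so lies in $\mathcal L$.

Any other $B$ contains a conflict $B'$. Its term is a signed sum of $2^{|B|-|B'|}$ values of $\Delta_{B'}f$, so it is at most $2^{|B|-1}\kappa$ in absolute value. These terms total at most $3^m\kappa/2$, and Proposition 1 applies.

*Lower bound.* Fix a conflict $B$ and types $r^0,r^1$ that attain $\kappa$. Some c-component $S$ of $An(B)$ is reachable from no study.

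No computable $A\subseteq W$ contains $S$. Otherwise $A\cap An(B)$, which is ancestral in $A$, would be computable and would have $S$ as a c-component.

For $\theta\in\{0,1\}$ we build a model $M_\theta$ with a relay. Put independent fair bits on the edges of a bidirected spanning tree of $S$. The *share* of a node of $S$ is the sum modulo $2$ of its incident bits, with $\theta$ added at one fixed node. The shares are then uniform subject to having sum $\theta$. Nodes outside $S$ have share $0$.

Each node of $An(B)\setminus B$ selects one child in $An(B)$. Each $i\in An(B)$ records a further bit of detail $t_i$, the sum of its share and the bits of the parents that selected it. A node $i\in B$ takes its category from $r_i^{t_i}$. Every other node of $W$ uses $r_i^0$.

Any proper subset of the shares is uniform under both values of $\theta$. Hence

$$Q[A]\text{ is the same in }M_0\text{ and }M_1\text{ whenever }A\subseteq W\text{ and }S\not\subseteq A. \tag{8}$$

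In particular, the two models are factor-equivalent.

The selections divide $An(B)$ into trees, one ending at each $i\in B$, and $t_i$ is the sum of the shares in the tree of $i$. Every tree meets $S$. Indeed, if the tree of $i$ did not, then $S$ would be a c-component of $An(B\setminus\{i\})$, contradicting the minimality of $B$. So $(t_i)_{i\in B}$ is uniform subject to having sum $\theta$, and

$$\Lambda(M_\theta)=2^{1-|B|}\sum_{J\subseteq B,\ |J|\equiv\theta\ (\mathrm{mod}\ 2)}f(r^J).$$

These two values differ by $\kappa$, and (6) completes the proof. □

We illustrate the results with plans that make a single adaptive decision. All actions but one are set to fixed values. The remaining action $X_*$ is binary and equals $1$ with probability $h(z)$, where the covariates $Z$ are not descendants of $X_*$. The outcome $Y$ is a binary child of $X_*$, and $\upsilon(y)=y$. Let $z$ be the covariates of a type under the fixed actions, and let $y_0,y_1$ be its outcomes under the two choices. Then

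$$f=y_0+h(z)(y_1-y_0).$$

Suppose that $p(z)$ is a sum of functions of subvectors $z_B$ with $B\cup\{Y\}\in\mathcal I$. Then $y_0+p(z)(y_1-y_0)$ lies in $\mathcal L$, so Proposition 1 gives

$$\mathrm{wd}(\sigma)\le2\|h-p\|_\infty. \tag{9}$$

Applying Theorem 4 to types with $y_0=0$ and $y_1=1$ gives, for every conflict $B\subseteq Z$,

$$\mathrm{wd}(\sigma)\ge2^{1-|B|}\max|\Delta_Bh|. \tag{10}$$

Take the example of [Pearl and Robins, 1995] that Tian (2008, Section 5.1) uses to separate dynamic from unconditional plans. Its edges are

$$X_1\to Z\to X_*\to Y,\qquad X_1\to X_*,\qquad X_1\to Y,\qquad X_1\leftrightarrow Z\leftrightarrow Y.$$

With observational data, $\{Y\}\in\mathcal I$ and $\{Z\}$ is a conflict. For the constant $p=(\max h+\min h)/2$, the bounds (9) and (10) coincide:

$$\mathrm{wd}(\sigma)=\max_z h(z)-\min_z h(z).$$

The width is exactly the extent to which the plan tailors treatment to $Z$.

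## 5 Discussion

### 5.1 Dynamic plans can be almost identifiable

For unconditional plans, a failure of identification is always total.

**Corollary 1** *Let Assumption 1 hold.*

*(a) If $Y\notin\mathcal I$, there is an event about $Y$ whose probability has width $1$ under every unconditional plan $do(x)$.*

*(b) If the plan is deterministic, $\upsilon$ is the indicator of an event, and all conflicts have at most $d$ members, then the width is either $0$ or at least $2^{1-d}$.*

*Proof:* (a) Take a conflict $B\subseteq Y$, and label two categories of each member $0$ and $1$. Consider the event that an even number of members of $B$ have category $1$. For the types that are constantly $0$ and constantly $1$ on $B$, we have $|\Delta_Bf|=2^{|B|-1}$. Hence $\kappa=1$.

(b) Here $f$ takes only the values $0$ and $1$, so every $\Delta_Bf$ is an integer. Apply Theorem 4. □

The example of the introduction attains the bound in (b). Let $2\le k\le n$. There are binary markers $Z_1,\dots,Z_n$, treatments $X_1,\dots,X_{n-k+1}$, and edges

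$$Z_t\leftrightarrow Z_{t+1},\qquad X_t\leftrightarrow Z_t,\qquad X_t\to Z_{t+k-1},\qquad X_t\to Y,\qquad Z_t\to X_*\to Y.$$

The data are observational. The plan sets every $X_t$ to $1$, and sets $X_*=1$ if and only if some marker equals $1$.

**Proposition 2** *In this diagram, the plan has width exactly $2^{1-k}$ for every $n\ge k$.*

*Proof:* The set $\{Y\}$ is a c-component of $V$. The other connected subsets of $W$ are the runs of consecutive markers. A run shorter than $k$ is a c-component of its own set of ancestors in $G$, so it is reachable. A run of length at least $k$ is not reachable, by Lemma 1(c). The conflicts are therefore the runs of length $k$. Setting the markers outside one such run to $0$ gives $|\Delta_Bh|=1$, and (10) gives the lower bound.

For the upper bound, divide the markers into $k$ classes according to their index modulo $k$. Let $\chi_j=1$ if all markers of class $j$ are $0$, and let $\chi_j=-1$ otherwise. Then $h=1-2^{-k}\prod_j(1+\chi_j)$. Put

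$$p=1-2^{-k}\sum_{J\subsetneq\{1,\dots,k\}}\ \prod_{j\in J}\chi_j .$$

Each term of $p$ omits a class, and so involves no run of length $k$. Since $|h-p|=2^{-k}$, (9) gives the result. □

In the same diagram, the rule that computes the parity of the markers has width $1$ by (10). The rule $h(z)=\frac1n\sum_t z_t$ has width $0$ by (9). All three rules depend on every marker, and all three fail Tian's condition. The last one shows that the necessity he conjectured does not hold for each plan separately.

### 5.2 How many actions must be randomized together?

Suppose that $n$ diagnostic probes $X_i$ produce binary responses $Z_i$, which guide the treatment $X_*$. The edges are $X_i\to Z_i\to X_*\to Y$, and one unobserved variable is a parent of every observed variable except $X_*$. For each set of $k$ probes there is a study that manipulates exactly those probes. The plan sets every $X_i$ to $1$ and treats with probability $h(z)$.

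Let $e_k(h)$ be the least uniform error on $\{0,1\}^n$ with which a polynomial of degree at most $k$ approximates $h$.

**Proposition 3** *For this diagram and these studies, $\mathrm{wd}(\sigma)=2e_k(h)$.*

*Proof:* In the study that manipulates $X_I$, pass to the c-component that omits $X_*$, and then to its ancestral subset $Z_I\cup\{Y\}$. This shows that $\mathcal I$ contains every subset of $W$ with at most $k$ responses. By Lemma 1(c) it contains no others. The upper bound is now (9).

Restrict any $g\in\mathcal L$ to the types with $y_0=0$, $y_1=1$ and constant responses $z$. It becomes a polynomial in $z$ of degree at most $k$, while $f$ becomes $h$. Theorem 3 gives the lower bound. □

In this design, the number of probes that must be randomized together to guarantee error $\varepsilon$ is thus the $\varepsilon$-approximate degree of the rule. For the rule "treat if any response is positive", this degree is $\Theta(\sqrt{n\log(1/\varepsilon)})$ when $2^{-n}\le\varepsilon\le1/3$ [Buhrman et al., 1999], although exact identification needs $k=n$. For the majority rule it is $\Theta(n)$ already at $\varepsilon=1/3$ [Paturi, 1992].

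### 5.3 Are the restrictions needed?

*The common parent in Theorem 3 cannot be dropped.* In Section 5.2 take $k=1$ and $h=\bar z^2$, where $\bar z$ is the mean response. Comparing $n$ equal fair bits with $n$ independent ones gives $2e_1(h)\ge(1-1/n)/4$. Now replace the unobserved variable by a separate one for each pair of its children. The bidirected edges are unchanged, and so is the right side of (7).

However, each independent source now affects at most two responses. In the orthogonal (Hoeffding) decomposition over these sources, each nonconstant component therefore occurs in at most two responses. So under the plan $\mathrm{Var}(\sum_i z_i)\le2\sum_i\mathrm{Var}(z_i)\le n/2$, as in [Madiman and Barron, 2007]. The identifiable estimate $Ey_0+(E\bar z)^2(Ey_1-Ey_0)$ then errs by at most $2E|\bar z-E\bar z|\le\sqrt{2/n}$. The width is at most $\sqrt{8/n}$, and (7) fails for large $n$. Unlike identifiability, the width is not determined by the directed and bidirected edges.

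*An exponential factor in Theorem 4 is unavoidable.* In Section 5.2 take $n=3s$ and $k=2s-1$, and let $h$ indicate that $|z|=\sum_i z_i$ is divisible by $3$. Suppose that a polynomial approximates $h$ with error below $1/2$. Symmetrization [Minsky and Papert, 1969] turns it into a polynomial in $|z|$, of no larger degree, that crosses $1/2$ at least $2s$ times. Its degree exceeds $k$, so the width is $1$.

On the other hand, $h=(1+\omega^{|z|}+\bar\omega^{|z|})/3$ for a primitive cube root of unity $\omega$, and $|\omega-1|=\sqrt3$. Conflicts have $2s$ members, so $\kappa\le2^{1-2s}\cdot\frac23\cdot3^s=(3/4)^{s-1}$, while $m=3s+1$.

*Details can matter.* Let $X\to Y$ and $X\leftrightarrow Y$, with observational data, and let the plan toss a fair coin between two treatments. By Theorem 4, the probability of a binary outcome has width $1$. If $X$ has no further levels, the bounds of [Manski, 1990] have length $1/2$. For observational data, however, removing the unused action levels changes the width by at most a factor depending on $|X|$ and $m$.

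**Proposition 4** *Suppose that the only study is observational. Let $\mathrm{wd}^\circ(\sigma)$ be the width over models in which only the variables in $W$ may have details. Then $2^{-|X|}\kappa\le\mathrm{wd}^\circ(\sigma)\le3^m\kappa$.*

*Proof:* The upper bound follows from Theorem 4. For the lower bound, take $B,S,M_0,M_1$ from its proof, and take $T$ from Lemma 1(b) with $N=V$. The set $T$ contains an action, since otherwise it would be a connected subset of $An(B)$ larger than $S$.

Apply the construction of Theorem 1 with the single check $(V,S)$, now letting its node $k$ be that action. An action $j\in T$ encodes its bit in its category. Fix a map $\beta_j$ from its categories onto $\{0,1\}$ and an offset $o_j\in\{0,1\}$, and let the action choose uniformly among the categories with $\beta_j(x_j)+o_j=c_j$ modulo $2$. Positivity holds as before. Since $k$ is never live, (4) shows that $S$ is never wholly live in the observational study. By (8), the two resulting models have the same data.

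Under $do(x)$ with all coins $0$, every node of $W\setminus S$ is live. The bit of each $i\in S$ is the sum of $\beta_j(x_j)+o_j$ over a set $J_i$ of actions, and these sets are disjoint and do not depend on $x$. If all bits in $S$ vanish, the two models have the distributions $P_x(w)$ of $M_0$ and $M_1$. Otherwise they have equal $P_x(w)$, by (8).

For uniformly random offsets, the first case has probability $2^{-\tau}$ for every $x$, where $\tau\le|X|$ is the number of nonempty sets $J_i$. By (1), as $\eta\to0$ the difference in value, averaged over the offsets, tends to $\pm2^{-\tau}\kappa$. Some choice of offsets does at least as well. □

Finally, Propositions 2 and 3 hold even with binary variables and no details. In each case the following pairs of positive models have the same data and approach the stated width as $\eta\to0$.

For Proposition 2, give $Z_1,\dots,Z_k$ shares with sum $\theta$. Let $X_1$ equal a coin of bias $\eta$ that $Z_1$ also sees. Each of these markers equals its share, except that $Z_1$ is a fresh fair bit when the coin is $1$, and $Z_k$ is a fresh fair bit when $X_1=0$. The other markers equal $1$ independently with probability $\eta$, the other actions are fair bits, and $Y$ copies $X_*$ with error probability $\eta$.

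For Proposition 3, duality gives two distributions of $z$ with equal $k$-variable margins whose means of $h$ differ by $2e_k(h)$. The unobserved variable draws $z$, and we set $X_i=0$, $Z_i=X_iz_i$ and $Y=X_*$, with $X_*$ a fair bit. With probability $\eta$, the unobserved variable instead makes all its children independent fair bits.

## 6 Conclusion

For positive discrete models whose values may be refined, the reduction of dynamic plans to causal effects extends from identifiability to worst-case accuracy. The identifiable factors of the non-action variables are minimax sufficient in every diagram. When those variables share an unobserved parent and experiments manipulate only actions, a linear program gives both the width and an optimal estimate. The distributions that approach the worst case may have very small probabilities, so bounds at a particular distribution can be narrower. We leave open an explicit exact formula for arbitrary diagrams, and the exact width when all domains are fixed.
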